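\documentclass[a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ebb}{\mathbb{E}}
\newcommand{\rbb}{\mathbb{R}}
\newcommand{\rad}{\mathfrak{R}}
\newcommand{\fcal}{\mathcal{F}}
\newcommand{\gcal}{\mathcal{G}}
\newcommand{\hcal}{\mathcal{H}}
\newcommand{\xcal}{\mathcal{X}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
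\DeclareMathOperator{\conv}{conv}

\title{Generalization Bounds for Contrastive Representation Learning\\ by Sampling Twice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contrastive learning compares each similar pair with $k$ negative examples, and $k$ is often very large. Lei, Yang, Ying and Zhou proved a generalization bound for $\ell_\infty$-Lipschitz losses that grows only logarithmically with $k$. Their proof, like the other proofs of such general bounds known to us, passes through the fat-shattering dimension and a combinatorial estimate of covering numbers. In this paper, we give a short proof that uses neither. The main observation is that a set lies uniformly close to the convex hull of its maximizers in sparse directions, with an error of at most twice its worst-case Rademacher complexity. One random average proves this, a second random average discretizes the convex hull, and chaining does the rest. We recover the theorem under the same assumptions and with slightly smaller constants.
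\end{abstract}

\section{Introduction}

Contrastive representation learning (CRL) trains a feature map $f$ so that an input $\bx$ has a larger inner product with a similar input $\bx^+$ than with $k$ negative examples. The first generalization bounds in the framework of Arora et al.~\cite{arora} grow linearly with $k$. The main theorem of Lei, Yang, Ying and Zhou~\cite{lei23} reduces this to a logarithm whenever the loss is Lipschitz with respect to (w.r.t.) the $\ell_\infty$-norm, as the hinge and logistic losses are.

The difficulty is to remove the loss from a Rademacher complexity without paying a power of $k$. The existing proof bounds the Rademacher complexity by covering numbers, the covering numbers by the fat-shattering dimension, and that dimension by another Rademacher complexity. The middle step is a substantial combinatorial theorem~\cite{alon97,anthony}, which is quoted. Since no dimension appears in the conclusion, one may ask:

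\emph{Can a bound on the Rademacher complexity produce a small cover directly?}

We show that it can, by symmetrization. Our contributions are the following (see also Table~\ref{tab}).

\smallskip
\noindent 1. We construct $\ell_\infty$-covers from averages of maximizers of sparse linear functions. Their radius is controlled directly by the Rademacher complexity, and their size by the number of words of a given length. There is no quantization, packing or shattering.

\smallskip
\noindent 2. We iterate the construction to obtain a contraction inequality for $\ell_\infty$-Lipschitz functions. Its proof quotes only Hoeffding's lemma, Khintchine's inequality and the separation theorem in $\rbb^N$.

\smallskip
\noindent 3. We deduce the complexity bound and the generalization bound of \cite[Theorems 4.8 and 4.9]{lei23}, including their explicit constants.

\begin{table}[htbp]
\centering\small\renewcommand{\arraystretch}{1.3}
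\begin{tabular}{|l|l|l|}
\hline
Step & Lei et al.~\cite{lei23} & This paper\\ \hline
Intermediate quantity & fat-shattering dimension & none\\ \hline
Construction of covers & quantize and count shattered sets (quoted) & sample twice (proved)\\ \hline
Chaining & entropy sum with scale-dependent logarithms & same cost at each level\\ \hline
\end{tabular}
\caption{The two proofs of the bound for $\ell_\infty$-Lipschitz losses.\label{tab}}
\end{table}

Section~\ref{sec:work} discusses earlier work and Section~\ref{sec:problem} fixes the setting. We state the results in Section~\ref{sec:gen} and conclude in Section~\ref{sec:conclusion}. Complete proofs are in Appendices~\ref{sec:proof-contraction} and~\ref{sec:proof-gen}.

\section{Related Work\label{sec:work}}

The closest work is \cite{lei23}, whose proof follows the analysis of multi-class classification in \cite{lei19}. The passage through the fat-shattering dimension goes back to Srebro, Sridharan and Tewari~\cite{srebro}. It also underlies the $\ell_\infty$ contraction inequality of Foster and Rakhlin~\cite{foster} and the optimistic bounds of Reeve and Kab\'an~\cite{reeve}. Foster and Rakhlin obtain a smaller power of the logarithm, with an unspecified constant, from a deeper entropy estimate of Rudelson and Vershynin~\cite{rudelson}.

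Recent work has revisited the combinatorial step. Aiyer et al.~\cite{aiyer} build $\ell_\infty$-covers from disambiguations of partial concept classes~\cite{alon21}. Alon et al.~\cite{alon26} use partial classes to build $\ell_2$-covers, and align successive covers for chaining. These results start from the fat-shattering dimension. To use them here, one would still need a combinatorial bound for partial classes, a reduction from real values to such classes, and a return to Rademacher complexity.

Our tools come from convex geometry. Approximating a point of a convex hull by a random average is Maurey's empirical method~\cite{pisier}. Its combination with separation and with iteration over scales was developed for the duality of metric entropy by Bourgain et al.~\cite{bourgain} and Artstein et al.~\cite{ams,amst}, and Lemma~\ref{lem:sampling} is an argument of that kind. The general duality theorem obtained in this way~\cite{milman} loses too many logarithms to give the bound of \cite{lei23}. Duality followed by sampling also appears in the sample compression scheme of Moran and Yehudayoff~\cite{moran}. Chaining is classical~\cite{dudley}, and the repetition of points in Lemma~\ref{lem:repeat} is borrowed from \cite{srebro}. What we add is the observation that the maximizers in sparse directions tie the cover directly to the Rademacher complexity, with an error small enough to recover the full theorem.

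\section{Problem Formulation\label{sec:problem}}

We write $[n]=\{1,\ldots,n\}$, and $\log$ is the natural logarithm. Let $\fcal$ be a nonempty class of feature maps $f:\xcal\to\rbb^d$ with $\|f(\bx)\|_2\leq R$ for all $\bx$, where $R>0$. The dataset
\[
S=\big\{(\bx_j,\bx_j^+,\bx_{j1}^-,\ldots,\bx_{jk}^-):j\in[n]\big\}
\]
consists of $n$ independent copies of a random tuple $(\bx,\bx^+,\bx_1^-,\ldots,\bx_k^-)$. Its distribution is arbitrary, so the latent class model of \cite{arora,lei23} is included. The loss $\ell:\rbb^k\to\rbb_+$ is assumed to be $G$-Lipschitz w.r.t. $\|\cdot\|_\infty$, that is, $|\ell(\bv)-\ell(\bv')|\leq G\|\bv-\bv'\|_\infty$. For $f\in\fcal$, put
\begin{gather*}
h_f(\bx,\bx^+,\bx^-)=f(\bx)^\top\big(f(\bx^+)-f(\bx^-)\big),\\
g_f(\bx,\bx^+,\bx_1^-,\ldots,\bx_k^-)=\ell\big(\{h_f(\bx,\bx^+,\bx_i^-)\}_{i=1}^k\big),
\end{gather*}
and let $\hcal=\{h_f:f\in\fcal\}$ and $\gcal=\{g_f:f\in\fcal\}$. As in \cite{lei23}, we assume $g_f\leq B$ and take the measurability of suprema for granted.

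\begin{definition}[Unsupervised error]
The population error $L_{un}(f)$ is the expectation of $g_f$. The empirical error $\hat L_{un}(f)$ is the average of $g_f$ over $S$.
\end{definition}

\section{Generalization Error Bounds\label{sec:gen}}

Throughout, $\epsilon_1,\epsilon_2,\ldots$ are independent uniform signs.

\begin{definition}[Rademacher complexity]
The empirical Rademacher complexity of $\gcal$ is
\[
\rad_S(\gcal)=\ebb_{\bm\epsilon}\sup_{f\in\fcal}\frac1n\sum_{j\in[n]}\epsilon_jg_f(\bx_j,\bx_j^+,\bx_{j1}^-,\ldots,\bx_{jk}^-).
\]
The worst-case Rademacher complexity of a nonempty compact set $T\subset\rbb^N$ is
\[
\rad_m(T)=\max_{i_1,\ldots,i_m\in[N]}\ebb_{\bm\epsilon}\sup_{\bt\in T}\frac1m\sum_{s\in[m]}\epsilon_st_{i_s}\geq0,
\]
where the indices may repeat.
\end{definition}

\subsection{A Contraction Inequality}

In this subsection, $T\subset\rbb^N$ is any nonempty compact set. A \emph{cube} of radius $r$ is a translate of $[-r,r]^N$. The following lemma replaces the whole combinatorial part of the earlier proofs. The idea is to sample $m$ signed coordinates in place of a linear function, and then $q$ maximizers in place of a convex combination.

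\begin{lemma}[Sampling twice]\label{lem:sampling}
Let $Q$ be a cube of radius $r$, let $m,q\geq1$ be integers, and suppose that
\[
2\rad_m(T)+r\sqrt{\frac{2\log(2N)}{q}}\leq r'\leq r.
\]
Then $T\cap Q$ is covered by at most $(2N)^{mq}$ cubes of radius $r'$ contained in $Q$.
\end{lemma}

Applying the lemma again inside each new cube gives a tree of cubes, and chaining along this tree gives the next theorem. Both results are proved in Appendix~\ref{sec:proof-contraction}.

\begin{theorem}[Contraction inequality]\label{thm:contraction}
Let $\phi_1,\ldots,\phi_n:\rbb^N\to\rbb$ be $G$-Lipschitz w.r.t. $\|\cdot\|_\infty$. For all integers $D\geq0$ and $M\geq n$,
\[
\ebb_{\bm\epsilon}\sup_{\bt\in T}\frac1n\sum_{j\in[n]}\epsilon_j\phi_j(\bt)
\leq 2^{-D}G\,\rad_1(T)+G\sqrt{\frac Mn}\,\rad_M(T)\big(11+47D\log(3N)\big).
\]
\end{theorem}

\subsection{\texorpdfstring{$\ell_\infty$}{l-infinity} Lipschitz Loss}

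Following \cite{lei23}, we split the dataset into the $nk$ triples $S_\hcal=\{(\bx_j,\bx_j^+,\bx_{ji}^-):j\in[n],i\in[k]\}$. For a triple $\bz=(\bx,\bx^+,\bx^-)$, write $\tilde f(\bz)=(f(\bx),f(\bx^+),f(\bx^-))\in\rbb^{3d}$. The bounds of that paper involve the quantities
\begin{align*}
\rad_{S_\hcal,nk}(\hcal)&=\max_{\bz_1,\ldots,\bz_{nk}\in S_\hcal}\ebb_{\bm\epsilon}\sup_{f\in\fcal}\frac1{nk}\sum_{s\in[nk]}\epsilon_sh_f(\bz_s),\\
\mathfrak C&=\max_{\bz_1,\ldots,\bz_{nk}\in S_\hcal}\ebb_{\bm\sigma}\sup_{f\in\fcal}\sum_{s\in[nk]}\bm\sigma_s^\top\tilde f(\bz_s),
\end{align*}
where triples may repeat and the $\bm\sigma_s$ are independent and uniform on $\{\pm1\}^{3d}$. Set
\[
D_n=\max\Big\{0,\Big\lceil\log_2\frac{R^2\sqrt n}{12}\Big\rceil\Big\}.
\]
The next two theorems hold under the assumptions of Section~\ref{sec:problem} and are proved in Appendix~\ref{sec:proof-gen}.

\begin{theorem}[Complexity bound]\label{thm:complexity}
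For every dataset $S$,
\[
\rad_S(\gcal)\leq\frac{24G}{\sqrt n}+G\sqrt k\,\rad_{S_\hcal,nk}(\hcal)\big(11+47D_n\log(3nk)\big).
\]
\end{theorem}

\begin{theorem}[Generalization bound]\label{thm:gen}
Let $\delta\in(0,1)$. With probability at least $1-\delta$, every $f\in\fcal$ satisfies
\[
L_{un}(f)-\hat L_{un}(f)\leq3B\sqrt{\frac{\log(2/\delta)}{2n}}+\frac{48G}{\sqrt n}
+\frac{2\sqrt{12}\,GR\,\mathfrak C}{n\sqrt k}\big(11+47D_n\log(3nk)\big).
\]
\end{theorem}

\begin{remark}
Put $\Gamma=1+D_n\log(4R^2n^{3/2}k)$. Theorems 4.8 and 4.9 of \cite{lei23} assert that
\begin{align}
\rad_S(\gcal)&\leq\frac{24G(R^2+1)}{\sqrt n}+48G\sqrt k\,\rad_{S_\hcal,nk}(\hcal)\,\Gamma,\label{old-a}\\
L_{un}(f)-\hat L_{un}(f)&\leq3B\sqrt{\frac{\log(2/\delta)}{2n}}+\frac{48G(R^2+1)}{\sqrt n}+\frac{96\sqrt{12}\,GR\,\mathfrak C}{n\sqrt k}\,\Gamma.\label{old-b}
\end{align}
If $D_n\geq1$, then $R^2\sqrt n>12$ and so $3nk\leq4R^2n^{3/2}k$. Hence $11+47D_n\log(3nk)\leq48\Gamma$ in all cases, and our theorems imply Eq.~\eqref{old-a} and Eq.~\eqref{old-b} term by term. The consequences of Eq.~\eqref{old-b} drawn in \cite{lei23} for linear features, neural networks and downstream classification follow as before.
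\end{remark}

\begin{remark}
In \cite{lei23}, the ceiling in $D_n$ is printed without the maximum with $0$. This makes no difference when $R^2\sqrt n>6$. Outside that range the maximum must be understood, since the ceiling bounds a number of chaining levels and the literal statement can fail. For example, take $n=d=R=1$, the hinge loss, and the two constant maps $f=\pm1$. Then $L_{un}=\hat L_{un}$ and $\mathfrak C\geq\sqrt{3k/2}$, while the ceiling is $-3$, so the printed bound tends to $-\infty$ as $k\to\infty$.
\end{remark}

\section{Conclusion\label{sec:conclusion}}

We have derived the logarithmic dependence of CRL bounds on the number of negative examples from sampling, separation and chaining, with no combinatorial dimension. The argument uses nothing about CRL until its last step, so it applies to other problems with $\ell_\infty$-Lipschitz losses. We have not improved the power of the logarithm. It would be interesting to know whether an equally short argument can reach the smaller power that comes from \cite{rudelson}.

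\appendix

\section{Proof of Theorem \ref{thm:contraction}\label{sec:proof-contraction}}

We abbreviate $\rad_m=\rad_m(T)$. The standard maximal inequality will be used twice. Suppose that each of $Y_1,\ldots,Y_K$ is an average of $p$ independent centered variables, each confined to an interval of length $2b$. Then
\begin{equation}\label{max}
\ebb\max_{i\in[K]}Y_i\leq b\sqrt{\frac{2\log K}{p}}.
\end{equation}
Indeed, Hoeffding's lemma~\cite{hoeffding} gives $\ebb e^{\lambda Y_i}\leq e^{\lambda^2b^2/(2p)}$. By Jensen's inequality, the left-hand side is at most $\lambda^{-1}\log K+\lambda b^2/(2p)$ for every $\lambda>0$, and we optimize over $\lambda$.

\begin{proof}[Proof of Lemma \ref{lem:sampling}]
We may assume that $T\cap Q$ is nonempty. For each word $\ba=(\ba_1,\ldots,\ba_m)$ of signed basis vectors $\ba_s\in\{\pm\be_1,\ldots,\pm\be_N\}$, let $\bar\ba=\frac1m\sum_s\ba_s$ and choose a maximizer $\bc(\ba)$ of $\langle\bar\ba,\cdot\rangle$ over $T\cap Q$. These maximizers form a set $P\subseteq T\cap Q$ with $|P|\leq(2N)^m$. Fix $\bt\in T\cap Q$.

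\emph{First sample.} Given $\bw\in\rbb^N$ with $\|\bw\|_1=1$, draw the $\ba_s$ independently, equal to $\mathrm{sign}(w_i)\be_i$ with probability $|w_i|$. Since $\ebb\bar\ba=\bw$,
\[
\langle\bw,\bt\rangle=\ebb\langle\bar\ba,\bt\rangle\leq\ebb\langle\bar\ba,\bc(\ba)\rangle
\leq\max_{\bc\in P}\langle\bw,\bc\rangle+\ebb\sup_{\bu\in T}\langle\bar\ba-\bw,\bu\rangle.
\]
Let $\ba'$ be an independent copy of $\ba$. By Jensen's inequality and the symmetry of $\ba_s-\ba_s'$, the last term is at most
\[
\ebb\sup_{\bu\in T}\frac1m\sum_{s\in[m]}\epsilon_s\langle\ba_s-\ba_s',\bu\rangle
\leq2\,\ebb\sup_{\bu\in T}\frac1m\sum_{s\in[m]}\epsilon_s\langle\ba_s,\bu\rangle\leq2\rad_m,
\]
where the sign of $\ba_s$ is absorbed into $\epsilon_s$. Thus no $\bw$ strictly separates $\bt$ from the compact convex set $\conv P+[-2\rad_m,2\rad_m]^N$. Consequently, some $\by\in\conv P$ satisfies $\|\bt-\by\|_\infty\leq2\rad_m$.

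\emph{Second sample.} Let $\bar\bc$ be the average of $q$ independent random points of $P$, each with mean $\by$. Since $P\subseteq Q$, Eq.~\eqref{max} applies to the $2N$ variables $\pm(\bar c_i-y_i)$ and gives
\[
\ebb\|\bar\bc-\by\|_\infty\leq r\sqrt{2\log(2N)/q}.
\]
Hence $\bt$ is within $r'$ of an average of $q$ points of $P$. There are at most $(2N)^{mq}$ such averages, and the cubes of radius $r'$ around them cover $T\cap Q$.

Finally, in each coordinate in which one of these cubes protrudes from $Q$, slide it inward until it is flush with $Q$. This is possible because $r'\leq r$, and the cube loses no point of $Q$.
\end{proof}

The next lemma compares different sample sizes.

\begin{lemma}\label{lem:repeat}
If $1\leq m\leq M$, then $\sqrt m\,\rad_m\leq\sqrt{3M}\,\rad_M$.
\end{lemma}
\begin{proof}
Take $i_1,\ldots,i_m$ attaining $\rad_m$. Repeat each $p=\lfloor M/m\rfloor$ times, and pad the list arbitrarily to length $M$. Let $Z_s$ be the sum of the $p$ signs in the $s$-th block. Then $(Z_s)_s$ has the law of $(\epsilon_s|Z_s|)_s$ with fresh signs $\epsilon_s$. Jensen's inequality, applied to the padding signs and then to the $|Z_s|$, gives
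\[
M\rad_M\geq\ebb\sup_{\bt\in T}\sum_{s\in[m]}\epsilon_s|Z_s|t_{i_s}\geq\ebb|Z_1|\cdot m\rad_m.
\]
We have $\ebb|Z_1|=1$ if $p=1$, and Khintchine's inequality~\cite{szarek} gives $\ebb|Z_1|\geq\sqrt{p/2}$ if $p\geq2$. In both cases $\ebb|Z_1|\geq\sqrt{(p+1)/3}\geq\sqrt{M/(3m)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:contraction}]
By scaling, assume $G=1$. Put
\[
X(\by)=\frac1n\sum_{j\in[n]}\epsilon_j\phi_j(\by),\qquad\kappa=\max_{m\in[n]}\sqrt m\,\rad_m.
\]
Since $\rad_1=\frac12\max_i(\max_{\bt\in T}t_i-\min_{\bt\in T}t_i)$, the set $T$ lies in a cube of radius $r_0=\rad_1\leq\kappa$. If $r_0=0$, then $T$ is a point and the claim is trivial. Otherwise, let
\[
r_l=2^{-l/2}r_0,\qquad q=\lceil16\log(2N)\rceil,\qquad m_l=\Big\lceil\frac{32\kappa^2}{r_l^2}\Big\rceil\leq\frac{33\kappa^2}{r_l^2}.
\]
Let $J$ be the first $l\geq0$ for which $l=2D$ or $m_l>n$. In either case,
\begin{equation}\label{last}
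r_J\leq2^{-D}\rad_1+6\kappa/\sqrt n.
\end{equation}
For $l<J$ we have $\rad_{m_l}\leq\kappa/\sqrt{m_l}$, and so
\[
2\rad_{m_l}+r_l\sqrt{2\log(2N)/q}\leq r_l/\sqrt8+r_l/\sqrt8=r_{l+1}.
\]
Lemma~\ref{lem:sampling} therefore grows a tree of nested cubes from the initial one, in which a cube at level $l<J$ has radius $r_l$ and at most $(2N)^{m_lq}$ children. As $q\log(2N)\leq16\log^2(3N)$, the number $K_{l+1}$ of nodes at level $l+1$ satisfies
\[
2\log K_{l+1}\leq2q\log(2N)\sum_{s=0}^lm_s\leq32\log^2(3N)\cdot\frac{66\kappa^2}{r_l^2}\leq\Big(\frac{46\kappa\log(3N)}{r_l}\Big)^2.
\]

Each $\bt\in T$ lies in all cubes along some path from the root to level $J$. Fix such a path for each $\bt$, with centers $\by_0,\by_1(\bt),\ldots,\by_J(\bt)$. The Lipschitz property gives
\[
X(\bt)\leq X(\by_0)+\sum_{l=0}^{J-1}\big(X(\by_{l+1}(\bt))-X(\by_l(\bt))\big)+r_J,
\]
where $\by_0(\bt)=\by_0$ and $\ebb X(\by_0)=0$. The $l$-th increment is determined by a node at level $l+1$. Because the cubes are nested, $\|\by_{l+1}(\bt)-\by_l(\bt)\|_\infty\leq r_l-r_{l+1}$. By Eq.~\eqref{max}, the expected supremum of this increment is at most
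\[
(r_l-r_{l+1})\sqrt{\frac{2\log K_{l+1}}n}\leq46\big(1-2^{-1/2}\big)\frac{\kappa\log(3N)}{\sqrt n}\leq\frac{27}2\cdot\frac{\kappa\log(3N)}{\sqrt n}.
\]
Summing over the $J\leq2D$ levels and using Eq.~\eqref{last}, we obtain
\[
\ebb\sup_{\bt\in T}X(\bt)\leq2^{-D}\rad_1+\frac\kappa{\sqrt n}\big(6+27D\log(3N)\big).
\]
Lemma~\ref{lem:repeat} gives $\kappa\leq\sqrt{3M}\,\rad_M$. The theorem follows, since $6\sqrt3\leq11$ and $27\sqrt3\leq47$.
\end{proof}

\section{Proof of Theorems \ref{thm:complexity} and \ref{thm:gen}\label{sec:proof-gen}}

\begin{proof}[Proof of Theorem \ref{thm:complexity}]
Let $T\subseteq[-2R^2,2R^2]^{nk}$ be the closure of the set of vectors
\[
\big(h_f(\bx_j,\bx_j^+,\bx_{ji}^-)\big)_{j\in[n],i\in[k]},\qquad f\in\fcal,
\]
and let $\phi_j(\bt)=\ell(t_{j1},\ldots,t_{jk})$. Taking the closure does not change suprema of continuous functions. So the left-hand side in Theorem~\ref{thm:contraction} is $\rad_S(\gcal)$, and $\rad_{nk}(T)=\rad_{S_\hcal,nk}(\hcal)$. Apply that theorem with $N=M=nk$ and $D=D_n$, and note that $2^{-D_n}\rad_1(T)\leq2^{-D_n}\cdot2R^2\leq24/\sqrt n$.
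\end{proof}

The remaining step is routine and is the same as in \cite{lei23}. It uses two standard results, neither of which concerns the $\ell_\infty$-norm or the dependence on $k$.

\begin{lemma}\label{lem:standard}
\textup{(a) \cite[Theorem 3.3]{mohri}.} Let $\gcal$ be a class of $[0,B]$-valued functions and $S$ an i.i.d.\ sample of size $n$. With probability at least $1-\delta$, the expectation of every $g\in\gcal$ exceeds its average over $S$ by at most $2\rad_S(\gcal)+3B\sqrt{\log(2/\delta)/(2n)}$.

\textup{(b) \cite[Corollary 4]{maurer}.} Let $\psi:\rbb^p\to\rbb$ be $\Lambda$-Lipschitz w.r.t. $\|\cdot\|_2$, and let the $\bm\sigma_s$ be independent and uniform on $\{\pm1\}^p$. For any class of $\rbb^p$-valued functions $F$ and any points $\bz_1,\ldots,\bz_m$,
\[
\ebb_{\bm\epsilon}\sup_F\sum_{s\in[m]}\epsilon_s\psi(F(\bz_s))\leq\sqrt2\,\Lambda\,\ebb_{\bm\sigma}\sup_F\sum_{s\in[m]}\bm\sigma_s^\top F(\bz_s).
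\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
The map $(\bu,\bu^+,\bu^-)\mapsto\bu^\top(\bu^+-\bu^-)$ has gradient $(\bu^+-\bu^-,\bu,-\bu)$. On the product of three Euclidean balls of radius $R$, this gradient has norm at most $\sqrt6R$. Composing the map with the projection onto this convex set gives a $\sqrt6R$-Lipschitz function $\psi$ on $\rbb^{3d}$ with $h_f=\psi\circ\tilde f$. Lemma~\ref{lem:standard}(b) then yields
\[
\rad_{S_\hcal,nk}(\hcal)\leq\frac{\sqrt{12}\,R\,\mathfrak C}{nk}.
\]
Substituting this into Theorem~\ref{thm:complexity} and applying Lemma~\ref{lem:standard}(a) proves the theorem.
\end{proof}

\end{document}
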